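# Worst-Case Success Probabilities of Multiple Objectives with Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case probability that $n$ affine objectives with positive expected target excess meet their targets together, when the uncertain factors are independent and have known means and variances. This family of distributions is not convex, and the semidefinite bounds for uncorrelated factors can overstate its risk by a factor of order $n$. Let $J$ be the sum, over the factors, of the largest squared normalized exposure to each factor. We determine the worst-case success probability exactly when the exposures are nonnegative, the largest exposure to each factor leads the others by a relative margin $\gamma$, and $J\le\gamma^2/(2500\ln 2n)$. For a single objective, we obtain an exact convex reformulation at every risk level up to 5%. For arbitrary exposures, the worst-case risk and its shortfall-aware bound both equal $(1+o(1))J$ as $J\ln 2n\to0$. The order $1/\ln 2n$ in these conditions is optimal. Finally, for arbitrary exposures, variance bounds, symmetric support bounds and any risk $\epsilon\le5\%$, we give a safe sampling test that loses only a factor $O(\sqrt{\ln\ln(2n/\epsilon)})$ in the size of the uncertainty. All bounds are uniform in the number of factors.

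**Keywords:** satisficing, joint chance constraints, independence, Chebyshev inequalities

## 1 Introduction

A decision maker with several targets would like to know the probability of meeting all of them, but seldom knows the distribution of the data. Lam, Ng, Sim and Song (2013) address this difficulty with the shortfall-aware multiple objective satisficing (S-MOS) criterion, which they approximate from the means, covariances and support of the underlying factors. They name stochastic independence as further information that such a model could use. In this paper, we ask what success probability independence guarantees, and whether this guarantee can be computed.

Without independence, the mean-covariance model is well understood. One objective leads to a second-order cone constraint (El Ghaoui et al., 2003), and several lead to a semidefinite program (Vandenberghe et al., 2007; Zymler et al., 2013). These results rest on duality over a convex family of distributions, and independence destroys that convexity. It is therefore usually exploited through safe approximations that require bounded supports or light tails (Nemirovski and Shapiro, 2006; Chen et al., 2007; Chen et al., 2010; Comden et al., 2021). Küçükyavuz and Jiang (2022) survey the area. Blanchet et al. (2024) and Deo and Murthy (2025) develop small-risk asymptotics under assumptions on the tails.

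The case of one sum is classical. Hoeffding (1955) reduces it to marginals with at most three atoms, which leaves a nonconvex problem. Samuels (1966) studies the analogue for nonnegative variables with known means. Closest to our work, Li and Prokhorov (2024) consider one sum with known means and variances, and single out two-point laws with a common range. Our extremal laws for one objective have this form, and we claim no novelty for it. We prove their global optimality on an explicit range of risks, show that a restriction on the risk is necessary, and establish convexity.

Our main concern is multiple objectives, where independence is far more valuable. We prove that Bernoulli variables are extremal for a whole system of nonnegative inequalities, provided that each variable has a clearly dominant inequality and the total mean is small. This gives the exact worst-case success probability through a contraction mapping. Outside that regime we give a first-order formula, and a test that also uses support information and loses a doubly logarithmic factor where the Bonferroni and covariance bounds can lose a power of $n$. We have not optimized the numerical constants.

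Section 2 introduces the model and the first-order formula. Section 3 contains the exact results, and Section 4 presents the test.

**Notations:** We write $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. A matrix $\boldsymbol A$ has rows $\boldsymbol a_i'$ and columns $\boldsymbol A_j$. Vector inequalities hold componentwise, $\|\cdot\|$ is the maximum norm, and $t^+=\max\{t,0\}$. Uncertain data carry a tilde, and auxiliary random variables are capitalized.

## 2 A framework with independent factors

We standardize the factors $\tilde z_1,\dots,\tilde z_m$ and write the target excess of objective $i$ as
$$\tilde x_i=x_i^0(1-\boldsymbol a_i'\tilde{\boldsymbol z}),\qquad x_i^0>0 .$$
We call $a_{ij}$ the *exposure* of objective $i$ to factor $j$, and discard factors with $\boldsymbol A_j=\mathbf 0$.

**Definition 1** *The family $\mathbb F$ consists of all distributions under which the factors are independent, with mean zero and variance at most one. The worst-case success probability and the shortfall-aware function are*
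$$\rho(\boldsymbol A)=\inf_{\mathbb P\in\mathbb F}\mathbb P(\boldsymbol A\tilde{\boldsymbol z}\le\mathbf 1),\qquad
\beta(\boldsymbol A)=\sup_{\boldsymbol u\ge\mathbf 0}\inf_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big(\min_{i\in N}\{u_i(1-\boldsymbol a_i'\tilde{\boldsymbol z}),1\}\Big).$$
*We also define $w_j=\max_{i\in N}|a_{ij}|$ and $J=\sum_{j\in M}w_j^2$.*

The S-MOS criterion is $\beta$ evaluated after removing the objectives that are surely met. It lies between $\beta$ and $\rho$, so our bounds apply to it as well.

Requiring the variances to equal one does not change $\rho$. Indeed, a variance can be raised by mixing in a symmetric two-point law with arbitrarily small weight.

We first record some standard estimates. They use the martingale of Yurinskii (1974) and the two-point comparison found in Bentkus (2004).

**Proposition 1** *Let $X_1,\dots,X_m$ be independent with $\operatorname{Var}X_k\le v_k$, and let $V=\sum_kv_k$. Let $\boldsymbol C\in[-1,1]^{n\times m}$ and $F=\max_i\boldsymbol c_i'\boldsymbol X$.*

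1. *We have $\mathbb EF\le\max_i\boldsymbol c_i'\mathbb E\boldsymbol X+2\sqrt{V\ln n}$ and $\operatorname{Var}F\le V$.*
2. *If $\boldsymbol C\ge\mathbf 0$, $\tau>0$, $V\le\tau^2$ and $X_k-\mathbb EX_k\le\tau$ for all $k$, then $\mathbb E((F-\mathbb EF)^+)^4\le\tau^2V+3V^2$.*

**Proof :** Let $\hat{\boldsymbol X}$ be an independent copy of $\boldsymbol X$, and let $S_k$ be independent uniform signs. Jensen's inequality and the usual bound for a maximum of sub-Gaussian variables give
$$\mathbb E\max_i\boldsymbol c_i'(\boldsymbol X-\mathbb E\boldsymbol X)\le\mathbb E\max_i\sum_kc_{ik}S_k(X_k-\hat X_k)\le\sqrt{2\ln n}\,\sqrt{2V}.$$
Write $F-\mathbb EF=\sum_kZ_k$, where $Z_k$ is the martingale difference obtained by revealing $X_k$. Given the past, $Z_k=\phi(X_k)-\mathbb E\phi(X_k)$ for a convex 1-Lipschitz function $\phi$. Its conditional variance is thus at most $v_k$, which proves Part 1.

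In Part 2, $\phi$ is also nondecreasing, so $Z_k\le\phi(X_k)-\phi(\mathbb EX_k)\le\tau$. Let $T_k$ be independent centered variables on $\{-v_k/\tau,\tau\}$, independent of $\boldsymbol X$. Then $\mathbb ET_k^2=v_k$ and $|T_k|\le\tau$.

Fix $x$ and let $f(y)=((x+y)^+)^4$. Let $q$ be the quadratic that is tangent to $f$ at $-v_k/\tau$ and equals $f$ at $\tau$. Since $f'''\ge0$, the interpolation error formula gives $f\le q$ on $(-\infty,\tau]$. Since $f$ is convex, so is $q$. Hence, given the past,
$$\mathbb Ef(Z_k)\le\mathbb Eq(Z_k)\le\mathbb Eq(T_k)=\mathbb Ef(T_k).$$
Replacing $Z_m,\dots,Z_1$ in turn bounds the required moment by $\mathbb E(\sum_kT_k)^4\le\tau^2V+3V^2$. ■

The next result is a distribution-free form of the principle that a rare failure is caused by one large factor (compare Fuk and Nagaev, 1971).

**Theorem 1** *For every $\boldsymbol A$,*
$$J-4J^2\ \le\ 1-\rho(\boldsymbol A)\ \le\ 1-\beta(\boldsymbol A)\ \le\ \frac{J}{J+\big((1-2\sqrt{J\ln n})^+\big)^2}.$$

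**Proof :** For the upper bound, we may assume $d=1-2\sqrt{J\ln n}>0$. Let $F=\max_i\boldsymbol a_i'\tilde{\boldsymbol z}$. Proposition 1 with $X_j=w_j\tilde z_j$ gives $\mathbb EF\le1-d$ and $\operatorname{Var}F\le J$. Take all $u_i=2u$ and use $(1+2y)^+\le(1+y)^2$ to obtain
$$1-\beta(\boldsymbol A)\le\sup_{\mathbb P\in\mathbb F}\mathbb E\big(1+2u(F-\mathbb EF-d)\big)^+\le(1-ud)^2+u^2J .$$
Now choose $u=d/(d^2+J)$.

For the lower bound, we may assume $J<1/4$. Changing the signs of factors, choose $i(j)$ with $a_{i(j)j}=w_j$. Let $t=1+J$. Let $\tilde z_j=t/w_j$ with probability $p_j=w_j^2/(w_j^2+t^2)$, and $\tilde z_j=-w_j/t$ otherwise. This law has mean zero and variance one. If only factor $j$ is positive, then $\boldsymbol a_{i(j)}'\tilde{\boldsymbol z}\ge t-J/t>1$. Exactly one factor is positive with probability at least
$$(1-J)\sum_jp_j\ge\frac{(1-J)J}{J+t^2}\ge J-4J^2 .$$
■

The function $J$ is convex in $\boldsymbol A$, and mixing two target excesses mixes their rows. The resulting lower bound on success probability is therefore componentwise quasi-concave, which is the diversification property of Lam et al. (2013). A constraint $J\le\epsilon$ is second-order cone representable if the decisions enter affinely either the means $x_i^0$ alone or the coefficients $x_i^0a_{ij}$ alone.

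**Example 1 (The value of independence).** Let $m=n$ and $\boldsymbol A=\sqrt J\,\boldsymbol O$, where $\boldsymbol O$ is an orthogonal matrix with entries $\pm n^{-1/2}$. Suppose $nJ\le1$ and $t>J^{-1/2}$. Let $\boldsymbol O\tilde{\boldsymbol z}$ equal each of $\pm t\boldsymbol e_i$ with probability $1/(2t^2)$, and zero otherwise. The factors are uncorrelated with unit variances, and the risk approaches $nJ/2$ as $t\downarrow J^{-1/2}$. Under independence, the worst-case risk is $(1+o(1))J$ as $n\to\infty$.

To certify a risk $\epsilon\le0.05$, any covariance bound thus needs $J=O(\epsilon/n)$. So does any Bonferroni bound, by Theorem 1 applied to the row with the smallest risk allowance. Yet a value of $J$ of order $\min\{\epsilon,1/\ln n\}$ is safe.

**Example 2 (The logarithm is necessary).** Let $w=5/m$. Take the rows $w\boldsymbol e_j'$ for $j\in M$, and $(w/2)\sum_{j\in I}\boldsymbol e_j'$ for every nonempty $I\subseteq M$. Then $J=25/m\to0$, and $J\ln2n\le35$ for $m\ge2$. Independent uniform signs cause a failure whenever at least half of them are positive. Hence $1-\rho(\boldsymbol A)\ge1/2$.

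## 3 Exact worst-case success probability

**Definition 2** *Let $\gamma\in(0,1]$. A matrix $\boldsymbol A\ge\mathbf 0$ is $\gamma$-separated if every column $j$ has an index $i(j)$ such that $a_{ij}\le(1-\gamma)a_{i(j)j}$ for all $i\ne i(j)$.*

Nonnegativity means that a factor moves all objectives in the same direction. This holds in the blending problem of Lam et al. (2013), where a higher level of an impurity harms every product that contains it. A nonnegative matrix is separated for some $\gamma$ whenever its column maxima are unique.

The following inequality underlies both exact formulas. Its variables may be negative and unbounded.

**Theorem 2** *Let $\boldsymbol C$ be $\gamma$-separated with $c_{i(j)j}=1$ for all $j$. Let $Y_1,\dots,Y_m$ be independent with $\mathbb EY_j^2\le\mathbb EY_j=p_j$. Suppose $\sum_jp_j\le s$, where*
$$s=0.052\ \text{ if } n=1,\qquad s=\frac{\gamma^2}{500\ln2n}\ \text{ if } n\ge2 .$$
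*Then*
$$\mathbb P(\boldsymbol C\boldsymbol Y<\mathbf 1)\ge\prod_{j\in M}(1-p_j),$$
*with equality when the $Y_j$ are Bernoulli variables.*

**Proof :** The equality case is immediate. By raising variances as in Section 2 and passing to a limit, we may assume $\mathbb EY_j^2=p_j$. We round each $Y_j$ to zero or one, and show that the squared rounding error pays for every departure from the Bernoulli law.

*Step 1: Rounding.* Let $B_j=\{Y_j>2/3\}$, $q_j=\mathbb P(B_j)\le9p_j/4<1$ and $D_j=1-Y_j$. Let $W_j$ have the law of $Y_j$ given $B_j^c$, with all $W_j$ and $Y_j$ independent. Define
$$r_j=\frac{q_j}{1-q_j},\quad\mu_j=\mathbb EW_j,\quad v_j=\mathbb EW_j^2,\quad d_j=\frac{\mathbb E(D_j1_{B_j})}{1-q_j},\quad g_j=\frac{\mathbb E(D_j^21_{B_j})}{1-q_j},$$
$$u_j=v_j+g_j,\qquad\delta_j=1-\frac{1-p_j}{1-q_j}=p_j(1+r_j)-r_j .$$
Let $R,V,G,U,\Delta$ be the sums of $r_j,v_j,g_j,u_j,\delta_j$, respectively.

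The identity $\mathbb E(Y_j^2-Y_j)=0$ gives $\mu_j=u_j-d_j$. The identity $\mathbb ED_j=1-p_j$ gives $\delta_j=\mu_j-d_j$. Therefore
$$2\mu_j=u_j+\delta_j,\qquad2d_j=u_j-\delta_j.\tag{1}$$
Splitting the first two moments of $Y_j$ over $B_j$ and its complement yields
$$v_j+\tfrac49r_j\le p_j(1+r_j),\qquad\mu_j+\tfrac23r_j\le p_j(1+r_j).$$
Moreover, $D_j^2-D_j\ge-2/9$ on $B_j$. As $p_j\le0.052$, we obtain
$$0\le v_j\le p_j-0.39r_j,\qquad-\tfrac29r_j\le\mu_j\le p_j-0.61r_j,\qquad-\tfrac59r_j\le\delta_j\le p_j-0.39r_j.\tag{2}$$
Put $\sigma=s-0.39R$. It follows that
$$0\le V\le\sigma,\quad R\le\frac{s}{0.39}\le\frac2{15},\quad\sum_j\mu_j^+\le\sigma,\quad\sum_j|\mu_j|\le s,\quad-0.075\le\Delta\le\sigma.\tag{3}$$

Let $T_j=\sum_{k\ne j}c_{i(j)k}W_k$ and $t_j=\mathbb ET_j$. Then $t_j\le\sigma$ and $\operatorname{Var}T_j\le V$. The Cauchy–Schwarz inequality gives $\sum_k|d_k|\le\sqrt{RG}$. By (1), we have $(U-\Delta)^2\le4RG$ and $(U_j-t_j)^2\le RG$, where $U_j=\sum_{k\ne j}c_{i(j)k}u_k\in[0,U]$. Expanding the squares gives
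$$\Delta^2\le4RG+2\sigma U,\qquad t_j^2\le RG+2\sigma U.\tag{4}$$

*Step 2: At most one large variable.* Let $\mathcal E_j$ be empty if $n=1$. Otherwise let it be the event $\|\sum_{k\ne j}\boldsymbol C_kW_k\|\ge\gamma/2$. Define
$$\nu=\max_j\mathbb P(\mathcal E_j),\qquad\omega=\mathbb P\big(\max_i\boldsymbol c_i'\boldsymbol W\ge1\big).$$
Suppose $B_j$ occurs, $T_j<D_j$, and $\mathcal E_j$ does not occur. Then $\boldsymbol C_jY_j+\sum_{k\ne j}\boldsymbol C_kW_k<\mathbf 1$. Indeed, row $i(j)$ equals $Y_j+T_j<1$, and every other row is at most $(1-\gamma)(1+\gamma/2)+\gamma/2<1$.

Keeping only the outcomes in which at most one $B_j$ occurs, we find that $\mathbb P(\boldsymbol C\boldsymbol Y<\mathbf 1)\ge\Gamma\prod_j(1-q_j)$, where
$$\Gamma=1-\omega-R\nu+\sum_j\frac{\mathbb P(B_j,\ T_j<D_j)}{1-q_j}.$$
Since $\prod_j(1-p_j)\le e^{-\Delta}\prod_j(1-q_j)$, it suffices to prove $\Gamma\ge e^{-\Delta}$.

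*Step 3: Cancelling the linear terms.* For $D\le1/3$, real $T$ and $\lambda\in[0,1]$,
$$1_{\{T<D\}}\ge2\lambda(D-T)-2(T-D/4)^2.\tag{5}$$
The right side is nonpositive if $T\ge D$. Otherwise, with $y=T-D/4$, it is at most $3D/2-2y-2y^2\le1$.

We apply (5) with multipliers that solve
$$\lambda_k=1-\sum_{j\ne k}\lambda_jr_jc_{i(j)k},\qquad k\in M.$$
The right side defines a contraction from $[0,1]^m$ into $[1-R,1]^m$, so a solution exists in the latter set. By (1), the linear terms contribute
$$\sum_j2\lambda_j(d_j-r_jt_j)=\sum_k\big(2\lambda_kd_k-2(1-\lambda_k)\mu_k\big)=\sum_k(2\lambda_k-1)u_k-\Delta\ge(1-2R)U-\Delta.$$
By (4), the quadratic terms cost at most
$$2\sum_j\big(r_jV+2r_jt_j^2+g_j/8\big)\le2RV+(4R^2+\tfrac14)G+8R\sigma U.$$
Also, (3) and (4) give
$$e^{-\Delta}\le1-\Delta+0.52\Delta^2\le1-\Delta+2.08RG+1.04\sigma U.$$
As $U=V+G$ and $8R+1.04\le2.11$, we arrive at
$$\Gamma-e^{-\Delta}\ge(1-4R-2.11\sigma)V+(0.75-4.08R-4R^2-2.11\sigma)G-\omega-R\nu.$$
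The coefficient of $G$ is positive for $R\le2/15$ and $\sigma\le0.052$. It remains to show that
$$\omega+R\nu+(4R+2.11\sigma)V\le V.\tag{6}$$

*Step 4: Failures caused by small variables.* Let $F=\max_i\boldsymbol c_i'\boldsymbol W$ and $\tau=2/3+2R/9$. By (2), Proposition 1 and Markov's inequality,
$$\omega\le\frac{\tau^2+3\sigma}{(1-\mathbb EF)^4}\,V\qquad\text{whenever }\mathbb EF<1.\tag{7}$$

If $n=1$, then $\nu=0$, and (2) gives $\mathbb EF\le0.052-0.61R$. The left side of (6) is therefore at most $V$ times
$$\frac{(2/3+2R/9)^2+3(0.052-0.39R)}{(0.948+0.61R)^4}+4R+2.11(0.052-0.39R).$$
On $[0,2/15]$, the fraction is a product of two positive, decreasing, convex functions of $R$. The whole expression is thus convex. It is below $0.86$ at $R=0$ and below $0.97$ at $R=2/15$, which proves (6).

If $n\ge2$, then $s\le0.0015\gamma^2$ and $R\le0.004\gamma^2$. Apply Proposition 1 to the $2n$ rows $\pm\boldsymbol c_i'$. For every $I\subseteq M$, the variable $\|\sum_{k\in I}\boldsymbol C_kW_k\|$ has variance at most $V$ and mean at most $s+2\sqrt{s\ln2n}\le0.1\gamma$. Hence (7) gives $\omega\le0.69V$, and Chebyshev's inequality gives $R\nu\le RV/(0.4\gamma)^2\le0.03V$. Since $4R+2.11\sigma\le0.02$, inequality (6) follows. ■

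### 3.1 Multiple objectives

For $|t|\le1/2$, let
$$\pi(t)=\tfrac12\big(1-\sqrt{1-4t^2}\big),$$
so that a Bernoulli variable with mean $\pi(t)$ has variance $t^2$.

**Theorem 3** *Let $\boldsymbol A$ be $\gamma$-separated with $J\le\gamma^2/(2500\ln2n)$. The equations*
$$H_i=1+\sum_{j\in M}a_{ij}\sqrt{\frac{p_j}{1-p_j}},\qquad p_j=\pi\big(w_j/H_{i(j)}\big)\tag{8}$$
*have a unique solution with $\boldsymbol H\in[1/2,2]^n$. Iterating them from $\boldsymbol H=\mathbf 1$ multiplies the error by at most $8J$ per step. Moreover,*
$$\rho(\boldsymbol A)=\prod_{j\in M}(1-p_j).$$

**Proof :** The function $k(t)=\sqrt{\pi(t)/(1-\pi(t))}$ satisfies $k/(1+k^2)=t$ for $t\in[0,1/2]$. Hence $k(0)=0$ and $0\le k'\le2$ on $[0,1/4]$. For $\boldsymbol H\in[1/2,2]^n$ we have $w_j/H_{i(j)}\le2\sqrt J\le1/4$. The map defined by (8) therefore takes values in $[1,1+4J]^n$ and has Lipschitz constant at most $8J$. This proves the first two claims, and shows that the solution is continuous under scaling of $\boldsymbol A$.

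Let $h_j=H_{i(j)}/w_j=(p_j(1-p_j))^{-1/2}$, and define
$$Y_j=p_j+\tilde z_j/h_j,\qquad c_{ij}=a_{ij}h_j/H_i .$$
Under every $\mathbb P\in\mathbb F$, we have $\mathbb EY_j^2\le\mathbb EY_j=p_j$. By (8),
$$1-\boldsymbol a_i'\tilde{\boldsymbol z}=H_i(1-\boldsymbol c_i'\boldsymbol Y).$$
Furthermore, $c_{i(j)j}=1$, while $c_{ij}\le(1-\gamma)(1+4J)\le1-\gamma/2$ for $i\ne i(j)$. Since $p_j\le\pi(1/4)<0.2$, we also have $\sum_jp_j\le1.25J$. Theorem 2 applies with $\gamma/2$ and gives $\rho(\boldsymbol A)\ge\prod_j(1-p_j)$.

Conversely, carry out the construction for $\theta\boldsymbol A$ with $\theta\in(0,1)$, and let the $Y_j$ be Bernoulli. The corresponding factors have a law in $\mathbb F$. Whenever $\boldsymbol Y\ne\mathbf 0$, some row satisfies $\boldsymbol a_i'\tilde{\boldsymbol z}\ge1/\theta>1$. Letting $\theta\uparrow1$ gives the reverse inequality. ■

In the worst case, each factor usually takes a slightly favorable value. With probability $p_j$, it moves just far enough to defeat the objective most exposed to it. By Example 2, the order $1/\ln2n$ in Theorem 3 cannot be improved.

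### 3.2 A single objective

Consider $\tilde x=x^0+\boldsymbol x'\tilde{\boldsymbol z}$ with $\boldsymbol x\ne\mathbf 0$ of arbitrary signs. For $\epsilon\in(0,1/2)$, let $h=h(\boldsymbol x)>2\|\boldsymbol x\|$ be the unique solution of $\prod_j(1-\pi(x_j/h))=1-\epsilon$. Define
$$\eta_\epsilon(\boldsymbol x)=h\Big(1-\sum_{j\in M}\pi(x_j/h)\Big),\qquad\eta_\epsilon(\mathbf 0)=0 .$$

**Theorem 4** *For $0<\epsilon\le0.05$, the function $\eta_\epsilon$ is a norm, and*
$$\inf_{\mathbb P\in\mathbb F}\mathbb P(x^0+\boldsymbol x'\tilde{\boldsymbol z}\ge0)\ge1-\epsilon\quad\Longleftrightarrow\quad x^0\ge\eta_\epsilon(\boldsymbol x).$$

**Proof :** The equivalence is trivial for $\boldsymbol x=\mathbf 0$. Otherwise, let $c=-\ln(1-\epsilon)<0.052$, $p_j=\pi(x_j/h)$ and $Y_j=p_j-x_j\tilde z_j/h$. Then $\sum_jp_j\le c$, $\mathbb EY_j^2\le\mathbb EY_j=p_j$, and
$$\eta_\epsilon(\boldsymbol x)+\boldsymbol x'\tilde{\boldsymbol z}=h\Big(1-\sum_jY_j\Big).$$
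Theorem 2 shows that $x^0\ge\eta_\epsilon(\boldsymbol x)$ is sufficient. If $x^0<\eta_\epsilon(\boldsymbol x)$, then by continuity $x^0<\eta_{\epsilon'}(\boldsymbol x)$ for some $\epsilon'>\epsilon$. The Bernoulli law associated with $\epsilon'$ then fails with probability at least $\epsilon'$.

For convexity, let $\psi=-\ln(1-\pi)$ and $\chi=\psi-\pi=\sum_{k\ge2}\pi^k/k$. Both are even and convex, because $\pi$ is even, convex and nonnegative. Thus $h$ is the norm with unit ball $\{\boldsymbol x:\sum_j\psi(x_j)\le c\}$. The function
$$L(\boldsymbol x,y)=(1-c)y+\sum_jy\,\chi(x_j/y)$$
is jointly convex and positively homogeneous, and $\eta_\epsilon(\boldsymbol x)=L(\boldsymbol x,h(\boldsymbol x))$. Differentiation gives $t\chi'(t)=2\pi(t)^2/(1-2\pi(t))$. For $y\ge h(\boldsymbol x)$, it follows that
$$\frac{\partial L}{\partial y}\ge1-c-\frac{2c^2}{1-2c}>0 .$$
Hence $\eta_\epsilon(\boldsymbol x)=\inf\{L(\boldsymbol x,y):y\ge h(\boldsymbol x),\ y>0\}$ is convex. It is also even, positively homogeneous and positive away from zero. ■

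**Remark 1** Some restriction on $\epsilon$ is necessary. Let $x_j=m^{-1/2}$ and $m\to\infty$, so that $\eta_\epsilon(\boldsymbol x)\to(1-c)/\sqrt c$. At $\epsilon=0.3$, this limit is below $1.08$. Now let the factors be standardized Bernoulli variables with parameter $t/m$. With limiting probability $e^{-t}$, they all take their lower value, and then $\boldsymbol x'\tilde{\boldsymbol z}\to-\sqrt t$. For $t=1.19$ we have $\sqrt t>1.09$ and $e^{-t}>0.3$, so the equivalence fails.

**Remark 2** At $\epsilon=0.05$, the same limit is about $4.19$, against $\sqrt{19}\approx4.36$ without independence. Independence thus gains little for one objective, in contrast with the factor of order $n$ in Example 1.

## 4 A tractable test with support information

We now allow arbitrary $\boldsymbol A$, with no restriction on $J$. In this section, $\mathbb F$ carries the additional constraints $|\tilde z_j|\le\bar z_j$, where $\bar z_j\in[1,\infty]$. The variances remain bounded above by one, and $\rho$ and $\beta$ refer to this family.

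Fix $\epsilon\in(0,0.05]$ and let
$$\Lambda=\ln(2n/\epsilon),\qquad\xi=\frac1{8\Lambda^3},\qquad b_j=\min\Big\{\bar z_j,\max\Big\{1,\frac1{100w_j}\Big\}\Big\}.$$
Note that $\Lambda\ge3.68$ and $\xi<0.01$. Take independent uniform signs $S_j$ and Pareto variables $P_j$ with $\mathbb P(P_j>t)=t^{-2}$ for $t\ge1$. Define the *stress factors*
$$Z_j=\begin{cases}S_j\min\{P_j,b_j\}&\text{if }w_jP_j>\xi,\\ S_j&\text{otherwise.}\end{cases}$$
The Pareto tail dominates the magnitude of every admissible factor, but has infinite variance. The point of the construction is that only $O(\ln\Lambda)$ of its dyadic scales are needed.

**Theorem 5** *Let $\kappa=200\sqrt{6\ln\Lambda}$. Then*
$$\rho(\kappa\boldsymbol A)\ge1-\epsilon\quad\Longrightarrow\quad\mathbb P\Big(\max_i\boldsymbol a_i'\boldsymbol Z>\frac1{200}\Big)\le\epsilon\quad\Longrightarrow\quad\rho(\boldsymbol A)\ge\beta(\boldsymbol A)\ge1-\epsilon.$$

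The proof uses three standard facts about sums of independent random vectors (Ledoux and Talagrand, 1991).

- **Lévy's inequalities.** For symmetric summands, the probability that some partial sum has norm above $t$ is at most twice the probability that the full sum does. The same holds for the probability that some summand has norm above $t$.
- **Contraction.** For convex $f$, $\mathbb Ef(\sum_jS_jy_j\boldsymbol A_j)$ is nondecreasing in each $|y_j|$.
- **Symmetrization.** For convex $f$, $\mathbb Ef(\boldsymbol A\tilde{\boldsymbol z})\le\mathbb Ef(2\sum_jS_j\tilde z_j\boldsymbol A_j)$, where the signs are independent of $\tilde{\boldsymbol z}$.

**Proof :** Integrating the Pareto tail above $\max\{1,\xi/w_j\}$ gives
$$\mathbb EZ_j^2\le2+2\ln\frac1{100\xi}\le6\ln\Lambda .$$
Hence the law of $\boldsymbol Z/\sqrt{6\ln\Lambda}$ belongs to $\mathbb F$, and the probability in the theorem is at most $1-\rho(\kappa\boldsymbol A)$. This proves the first implication.

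For the second, let $X=\|\boldsymbol A\boldsymbol Z\|$, $\ell=\ln(1/\epsilon)\ge2.99$ and $\lambda=10\ell$. By symmetry, $\mathbb P(X>0.005)\le2\epsilon$.

*Step 1: Consequences of the test.* Lévy's inequality gives $\mathbb P(\max_jw_j|Z_j|>0.005)\le4\epsilon$. Since $|Z_j|\ge1$, it follows that $w_j\le0.005$, and hence $w_j|Z_j|\le0.01$.

Let $I=\{j:w_j\bar z_j>0.01\}$. For $j\in I$, the equality $w_j|Z_j|=0.01$ holds with probability $(100w_j)^2$. By independence,
$$\sum_{j\in I}(100w_j)^2\le-\ln(1-4\epsilon)\le5\epsilon.\tag{9}$$

We next use the argument of Hoffmann-Jørgensen. Stop the sum $\sum_j\boldsymbol A_jZ_j$ when its norm first exceeds $t$. The overshoot is at most $0.01$, so two applications of Lévy's inequality give
$$\mathbb P(X>t+t'+0.01)\le4\,\mathbb P(X>t)\,\mathbb P(X>t').$$
By induction, $\mathbb P(X>0.015k)\le(8\epsilon)^k\le\epsilon^{0.3k}$ for integers $k\ge0$. Thus $X$ is stochastically dominated by $0.015$ plus an exponential variable of rate $20\ell$. Consequently,
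$$\mathbb Ee^{\lambda X}\le2e^{0.15\ell}\le e^{\ell/2},\qquad\sum_ja_{ij}^2\le\mathbb EX^2\le\frac1{625}\quad(i\in N).\tag{10}$$

*Step 2: Large and medium values.* Fix $\mathbb P\in\mathbb F$. Split $S_j\tilde z_j=Y_j^{\rm s}+Y_j^{\rm m}+Y_j^{\rm l}$ according to whether $w_j|\tilde z_j|$ lies in $[0,\xi]$, $(\xi,0.01]$ or $(0.01,\infty)$. By (9),
$$\mathbb E\|\boldsymbol A\boldsymbol Y^{\rm l}\|\le100\sum_{j\in I}w_j^2\le0.05\epsilon.\tag{11}$$
By Chebyshev's inequality, we can couple the variables so that $|\tilde z_j|\le P_j$, independently over $j$. Then $|Y_j^{\rm m}|\le|Z_j|$, and contraction gives
$$\mathbb E\exp(\lambda\|\boldsymbol A\boldsymbol Y^{\rm m}\|)\le e^{\ell/2}.\tag{12}$$

*Step 3: Small values.* We compare $Y_j^{\rm s}$ with $\hat Y_j=S_j(\mathbb E(Y_j^{\rm s})^2)^{1/2}$, using a multiplicative form of the smooth-maximum interpolation of Chernozhukov et al. (2013). In this step, append the rows $-\boldsymbol a_i'$ to $\boldsymbol A$. Let $b=10\Lambda$ and $\theta=\lambda/b\le1$, and define
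$$\Phi(\boldsymbol y)=\Big(\sum_{i=1}^{2n}e^{by_i}\Big)^\theta,\qquad\Phi_i(\boldsymbol y)=\Phi(\boldsymbol y)\frac{e^{by_i}}{\sum_ke^{by_k}}.$$
Then $\sum_i\Phi_i=\Phi$, and $e^{\lambda\|\boldsymbol A\boldsymbol z\|}\le\Phi(\boldsymbol A\boldsymbol z)\le e^\ell e^{\lambda\|\boldsymbol A\boldsymbol z\|}$. Moving $\boldsymbol y$ by at most $2\xi$ changes $\Phi_i$ by a factor of at most $e^{4b\xi}\le1.45$.

Let $k_1,k_2,k_3$ be the cumulants of $a_{ij}$ when $i$ is drawn with probabilities $\Phi_i/\Phi$. The third derivative of $\Phi$ along $\boldsymbol A_j$ equals
$$b^3(\theta k_3+3\theta^2k_1k_2+\theta^3k_1^3)\,\Phi .$$
Since $|k_3|\le2w_jk_2$ and $|k_1|\le w_j$, its absolute value is at most $6b^3w_j\sum_ia_{ij}^2\Phi_i$.

Let $Y_j^t$ equal $Y_j^{\rm s}$ with probability $t$ and $\hat Y_j$ otherwise, independently over $j$. Put $f(t)=\mathbb E\Phi(\boldsymbol A\boldsymbol Y^t)$. Then $f'(t)$ is the sum over $j$ of the expected change caused by replacing $\hat Y_j$ with $Y_j^{\rm s}$.

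These two variables have the same first two moments, and each satisfies $w_j|Y|\le\xi$ and $w_j\mathbb E|Y|^3\le\xi$. Expand to second order about the sum with term $j$ omitted. Every intermediate point lies within $2\xi$ of $\boldsymbol A\boldsymbol Y^t$. Using (10) and $b^3\xi=125$, we get
$$|f'(t)|\le2(1.45)\,b^3\xi\;\mathbb E\sum_i\Phi_i(\boldsymbol A\boldsymbol Y^t)\sum_ja_{ij}^2\le0.58f(t).$$
As $|\hat Y_j|\le1\le|Z_j|$, contraction and (10) give $f(0)\le e^{1.5\ell}$. Hence
$$\mathbb E\exp(\lambda\|\boldsymbol A\boldsymbol Y^{\rm s}\|)\le f(1)\le e^{1.7\ell}.\tag{13}$$

*Step 4: Combining the bounds.* We have $y^+\le e^{\lambda y}/(e\lambda)\le0.0125e^{\lambda y}$. By (12) and (13), both $\mathbb E(\|\boldsymbol A\boldsymbol Y^{\rm m}\|-0.15)^+$ and $\mathbb E(\|\boldsymbol A\boldsymbol Y^{\rm s}\|-0.27)^+$ are at most $0.0125\epsilon$. Adding (11) and using symmetrization,
$$\mathbb E_{\mathbb P}(\|\boldsymbol A\tilde{\boldsymbol z}\|-0.84)^+\le0.15\epsilon .$$
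This holds for every $\mathbb P\in\mathbb F$. Taking all $u_i=1/0.16$ in Definition 1 gives $\beta(\boldsymbol A)\ge1-\epsilon$. ■

**Remark 3** A sample of $\boldsymbol A\boldsymbol Z$ costs $O(nm)$ arithmetic operations. By the Chernoff bound, $O(\epsilon^{-1}\ln(1/\alpha))$ samples distinguish a probability of at most $\epsilon/2$ from one above $\epsilon$, with error probability $\alpha$. Up to this error, the resulting test accepts whenever $\rho(\kappa\boldsymbol A)\ge1-\epsilon/2$, and rejects whenever $\beta(\boldsymbol A)<1-\epsilon$. For fixed $\epsilon$, its loss in the size of the uncertainty is $O(\sqrt{\ln\ln n})$. In Example 1, the Bonferroni and covariance bounds lose $\Omega(\sqrt{n/\ln n})$.

## 5 Conclusion

With independent factors of known mean and variance, the worst-case risk of missing some target is, to first order, a sum over the factors, provided that this sum is small compared with $1/\ln2n$. In that regime we have found the exact risk for nonnegative separated exposures. For one objective, the exact constraint is convex at all risks up to 5%. For general exposures with symmetric support bounds, and risks up to 5%, one explicit stress distribution gives a safe test with a doubly logarithmic loss.

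We have not determined the exact risk for tied exposures or mixed signs, the best threshold in Theorem 4 between 5% and 30%, or whether an efficient test can achieve a constant loss. We also do not give a global algorithm for decisions that change the expected target excesses and the coefficients simultaneously.
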